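\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=75pt]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{main}{Main theorem}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\tN}{\widetilde N}
\newcommand{\tM}{\widetilde M}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\area}{area}

\title[Chain transitivity on universal covers]{Chain transitivity on universal covers and reachable sets for couples of Hamiltonians}
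\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the time-one map of every Hamiltonian isotopy of a closed symplectically aspherical manifold lifts to a chain transitive map of the universal cover. The analogous statement for volume-preserving isotopies of zero flux is false, and the proof uses Floer theory through an action selector.

We deduce that, for a generic couple of time-periodic Hamiltonians on such a manifold, every homotopy class of paths contains a trajectory which follows the two flows forward in time. For generic autonomous couples this holds on every closed symplectic manifold. We also show that the reachable sets of a Baire-generic autonomous couple on an arbitrary non-compact symplectic manifold are the whole manifold. Genericity is meant in the $C^k$ topology, for $k$ large.
\end{abstract}

\maketitle

\tableofcontents

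Manifolds are smooth, connected and second countable, and have no boundary. We write $\T=\R/\Z$.

\section{Introduction}

Let $H_1,H_2$ be two Hamiltonians on a symplectic manifold $(N,\omega)$ of dimension $2d$. The \emph{reachable set} of a point $z$ is
\[
\Oo^+_{H_1,H_2}(z)=\left\{\phi^{t_n}_{H_{i_n}}\circ\dots\circ\phi^{t_1}_{H_{i_1}}(z):\ n\ge1,\ i_j\in\{1,2\},\ t_j>0\right\},
\]
where $\phi^t_H$ is the local flow of $H$. Allowing times of both signs gives the \emph{orbit} of $z$. Mandorino \cite{Man13} proved that the orbits of a generic couple are equal to $N$, and that so are its reachable sets if $N$ is compact. Results of this kind are related to Arnold diffusion, see \cite{Man11,Par26}. Compactness enters through Poincar\'e recurrence, which allows one to undo a motion by continuing it. This is the classical mechanism of Lobry \cite{Lob74} and Bonnard \cite{Bon81}.

We ask what remains true without recurrence. The basic test case is the universal cover $\tN$ of a closed manifold $N$. Reachable sets fill $\tN$ exactly when every homotopy class of paths in $N$, with fixed endpoints, contains a forward trajectory. The lifted flows may have wandering open sets, as the Hamiltonian $\sin 2\pi p$ on $\T^2$ shows. Preservation of volume does not help either, even if the flux vanishes: no couple of vector fields close to the geodesic field of a hyperbolic surface has full reachable sets on the universal cover (Remark \ref{rem:geodesic}).

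Our first result says that Hamiltonian systems do keep a form of recurrence on the cover. We endow $\tN$ with a metric lifted from $N$. An \emph{$\varepsilon$-chain} of a map $f\colon\tN\to\tN$ is a sequence $z_0,\dots,z_n$, $n\ge1$, with $\dist(f(z_{i-1}),z_i)<\varepsilon$ for all $i$. The map is \emph{chain transitive} if, for every $\varepsilon>0$, every point is joined to every point by an $\varepsilon$-chain. The \emph{lifted time-one map} of $H\colon N\times\T\to\R$ is the time-one map of the pull-back of $H$ to $\tN$.

\begin{main}[Chain transitivity]\label{main:chain}
Let $N$ be closed and $H\in C^2(N\times\T)$. Assume one of the following:
\begin{itemize}
\item[(a)] $N$ is symplectically aspherical, i.e.\ $\omega$ vanishes on $\pi_2(N)$;
\item[(b)] $\pi_1(N)$ has subexponential growth;
\item[(c)] $H$ does not depend on time.
\end{itemize}
Then the lifted time-one map of $H$ is chain transitive on $\tN$.
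\end{main}

Case (a) is the heart of the paper. It makes no assumption on the dynamics or on the growth of $\pi_1(N)$, and it applies for instance to products of surfaces of positive genus and to compact quotients of complex hyperbolic space. Cases (b) and (c) are elementary. We do not know whether the conclusion holds when (a), (b) and (c) all fail.

We turn to couples. As in \cite{Man13}, we fix $H_1$ and show that the exceptional $H_2$ form a rectifiable set of positive codimension, which is stronger than being meager (see Section \ref{sect:thom}). A time-periodic Hamiltonian $H$ is regarded as the vector field $(X_H,1)$ on $N\times\T$. We write $\widetilde\Oo^+_{H_1,H_2}$ for the reachable sets of the lifted couple.

\begin{main}[Autonomous couples]\label{main:aut}
Let $N$ be any closed symplectic manifold, let $H_1\in C^\infty(N)$ satisfy Assumption \ref{ass:H1} below, and let $k\ge4d$. Then the complement of
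\[
\left\{H_2\in C^k(N):\ \widetilde\Oo^+_{H_1,H_2}(z)=\tN\quad\forall\,z\in\tN\right\}
\]
is rectifiable of codimension $\ge1$.
\end{main}

\begin{main}[Time-periodic couples]\label{main:per}
Let $N$ be closed and satisfy {\rm(a)} or {\rm(b)}. Let $H_1\in C^\infty(N\times\T)$ be arbitrary, and let $k\ge4d+2$. Then the complement of
\[
\left\{H_2\in C^k(N\times\T):\ \widetilde\Oo^+_{H_1,H_2}(z,t)=\tN\times\T\quad\forall\,(z,t)\in\tN\times\T\right\}
\]
is rectifiable of codimension $\ge1$.
\end{main}

The elementary part of the argument also removes the compactness assumption from the autonomous time-oriented theorem of \cite{Man13}. Here $C^k(N)$ has the topology of $C^k$ convergence on compact sets.

\begin{main}[Non-compact manifolds]\label{main:open}
Let $N$ be any symplectic manifold, let $H_1\in C^\infty(N)$ satisfy Assumption \ref{ass:H1}, and let $k\ge4d$. Then
\[
\left\{H_2\in C^k(N):\ \Oo^+_{H_1,H_2}(z)=N\quad\forall\,z\in N\right\}
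\]
is residual. If $H_1\colon N\to\R$ is proper, its complement is rectifiable of codimension $\ge1$.
\end{main}

Main theorem \ref{main:chain} is proved in Section \ref{sect:chain}. We also deduce there that, under (a) or (b), a generic uniform limit of lifted time-one maps is topologically transitive on $\tN$. Main theorems \ref{main:aut} and \ref{main:open} are proved in Section \ref{sect:aut}, and Main theorem \ref{main:per} in Section \ref{sect:per}.
\medbreak

The closest earlier results known to us concern abelian covers and Euclidean space. Chain recurrence of lifts with zero mean rotation appears in the work of Franks \cite{Fra88} on the annulus and the torus. Alpern and Prasad \cite{AP95} proved that such lifts are generically transitive, extending a theorem of Oxtoby \cite{Oxt37}. Burago, Ivanov and Novikov \cite{BIN17,BIN20} proved that an arbitrarily slow swimmer can reach every point of $\R^n$ in a bounded incompressible current of small mean drift. These results rest on volume and flux, and our case (b) is a variant of the same idea. Remark \ref{rem:geodesic} shows that volume and flux are not enough when the group has exponential growth.

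For case (a) we replace volume by a symplectic capacity. If the lifted map $f$ is not chain transitive, it translates an infinite stack of uniformly thick layers. A slab made of $n$ layers is displaced by $f^n$, so its capacity is $O(n)$. We prove on the other hand that this capacity grows faster than linearly in $n$. This lower bound, Proposition \ref{prop:superlinear}, is the new point. The tools around it are known. Energy--capacity inequalities were used on universal covers by Lalonde and Polterovich \cite{LP97}, and bounds on the area of loops in the cover by Polterovich \cite{Pol02}. Following an action selector through a nowhere dense spectrum is a standard device \cite{HZ94,Sch00}. The selector that we use is due to G\"urel \cite{Gur08}.
\medbreak

It remains to state the assumption on the fixed autonomous Hamiltonian.

\begin{ass}\label{ass:H1}
At each critical point of $H_1$, the linearization of $X_{H_1}$ has $2d$ distinct complex eigenvalues.
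\end{ass}

This is a generic condition. It implies that the critical points are non-degenerate, hence isolated, because the eigenvalue $0$ of a Hamiltonian matrix has even multiplicity.

\section{Notation and preliminaries}

We define $X_H$ by $\iota_{X_H}\omega=-dH$. The results do not depend on this choice of sign.

\subsection{The Rashevski--Chow and Krener Theorems}

Let $Y_1,Y_2$ be vector fields on a manifold $M$. Orbits and reachable sets $\Oo^+(x)$ are defined as in the introduction, and $\Oo^-(x)$ is defined with negative times. We write $\ad_YZ=[Y,Z]$.

\begin{defin}
The couple $Y_1,Y_2$ satisfies the \emph{rank condition} (of order $m\ge1$) if the two fields are $C^{m+1}$ and the vectors
\begin{equation}\label{eq:rank}
Y_1(x),\quad Y_2(x),\quad \ad_{Y_1}Y_2(x),\quad\dots,\quad\ad^m_{Y_1}Y_2(x)
\end{equation}
span $T_xM$ at every $x\in M$.
\end{defin}

For the next statement see \cite{AS04} or \cite[Section 2.1]{Man13}.

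\begin{theo}[Rashevski--Chow, Krener]\label{theo:chow}
Under the rank condition every orbit equals $M$, and every $x\in M$ belongs to $\cl\interior\Oo^+(x)$ and to $\cl\interior\Oo^-(x)$.
\end{theo}

\begin{rem}\label{rem:facts}
We shall use three standard facts.
\begin{itemize}
\item[(i)] The set $\cl\Oo^+(x)$ is forward invariant under both flows, by continuity. Hence $y\in\cl\Oo^+(x)$ implies $\cl\Oo^+(y)\subseteq\cl\Oo^+(x)$.
\item[(ii)] A closed set which is forward invariant under the local flows of two $C^1$ fields is forward invariant under the local flow of any linear combination of them with non-negative coefficients. This follows from the Trotter product formula.
\item[(iii)] Assume the rank condition. Suppose that, for all non-empty open sets $B,B'$, the reachable set of some point of $B$ meets $B'$; this is the case if all reachable sets are dense. Then $y\in\Oo^+(x)$ for all $x,y$. Indeed, take $B=\interior\Oo^+(x)$ and $B'=\interior\Oo^-(y)$.
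\end{itemize}
\end{rem}

\subsection{The Thom Transversality Theorem}\label{sect:thom}

We refer to \cite{Ber10} and \cite[Section 2.2]{Man13} for rectifiable sets of positive codimension in Banach and Fr\'echet spaces. We only need to know that they are meager, that their subsets are again rectifiable of positive codimension, and that they arise in the following way (\cite{BM15}, in the form given in \cite[Section 2.2]{Man13}).

\begin{theo}\label{theo:thom}
Let $W\subseteq J^l(M,\R)$ be contained in a countable union of $C^1$ submanifolds of codimension $\ge\dim M+1$, and let $k>l$. Then the set of $F\in C^k(M)$ whose $l$-jet meets $W$ is rectifiable of codimension $\ge1$.
\end{theo}

\subsection{The universal cover}\label{sect:cover}

Let $N$ be closed. We fix a metric compatible with $\omega$ and lift it to $\tN$, so that $|X_F|=|dF|$ for every function $F$. We denote by $B(z,\varepsilon)$ the open balls of $\tN$. A diffeomorphism of $\tN$ which commutes with the deck transformations has bounded differential and moves points by a bounded distance.

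Fix $o\in\tN$. There is a smooth function $r\colon\tN\to[0,\infty)$ such that
\begin{equation}\label{eq:r}
r-\dist(o,\cdot),\qquad dr,\qquad\nabla dr\qquad\text{are bounded.}
\end{equation}
Indeed, choose a smooth compactly supported $\beta\ge0$ whose translates by the deck transformations $\tau$ have sum $1$, and put $r=\sum_\tau\dist(o,\tau o)\,\beta\circ\tau^{-1}$. Near a point $z$ only a bounded number of terms are non-zero, and their coefficients differ from $\dist(o,z)$ by a bounded amount. This gives \eqref{eq:r}. In particular $r$ is proper.

Suppose now that $N$ is symplectically aspherical. By the Hurewicz Theorem the lift of $\omega$ has a primitive $\alpha$ on $\tN$; in particular $\tN$ is not compact. The \emph{area} of a loop $\gamma$ in $\tN$ is $\area(\gamma)=\int_\gamma\alpha$. It is the integral of $\omega$ over any disc bounded by $\gamma$, so it is invariant under all symplectomorphisms of $\tN$. Let $D$ be a compact set whose deck translates cover $\tN$, and put
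\[
a(\ell)=\ell\cdot\max\{|\alpha_z|:\dist(z,D)\le\ell\}.
\]
Translating a loop so that it starts in $D$, we obtain
\begin{equation}\label{eq:area}
\operatorname{length}(\gamma)\le\ell\ \Longrightarrow\ |\area(\gamma)|\le a(\ell),\qquad\text{and}\qquad\lim_{\ell\to0}a(\ell)=0.
\end{equation}

\subsection{The action selector}

Let $N$ be closed and symplectically aspherical, and let $G\colon\tN\to\R$ be smooth and compactly supported. The \emph{action} of a $1$-periodic orbit $\gamma$ of $X_G$, constant or not, is
\[
\mathcal A_G(\gamma)=\int_0^1G(\gamma(t))\,dt-\area(\gamma).
\]
The set $\Spec(G)$ of all these actions is closed and nowhere dense \cite{HZ94,Sch00}. For a compactly supported Hamiltonian $K\colon\tN\times\T\to\R$ we write $\|K\|=\int_0^1(\max K_t-\min K_t)\,dt$.

\begin{theo}[G\"urel]\label{theo:selector}
One can assign a number $\sigma(G)\ge0$ to each smooth compactly supported function $G\ge0$ on $\tN$, in such a way that:
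\begin{itemize}
\item[(S1)] $\sigma(G)\in\Spec(G)$;
\item[(S2)] $\sigma(G)>0$ if $G$ is not identically zero;
\item[(S3)] $\sigma(G)\le\sigma(G')$ if $G\le G'$;
\item[(S4)] $\sigma$ is continuous for the uniform norm;
\item[(S5)] $\sigma(G)\le\|K\|$ if the time-one map of $K$ sends $\supp G$ to a set disjoint from $\supp G$.
\end{itemize}
\end{theo}

\begin{proof}
A selector with these properties is constructed in \cite{Gur08} (see also \cite{Gin07}) on every open symplectic manifold which is symplectically aspherical, geometrically bounded and \emph{wide}. A manifold is wide if it carries a proper function, bounded from below, with no non-constant contractible periodic orbit of period $\le1$.

A cover of a closed symplectic manifold is geometrically bounded. To see that $\tN$ is wide, consider $\delta r$ with $\delta>0$ small. By \eqref{eq:r}, a periodic orbit of period $\le1$ has length $O(\delta)$. It lies in a chart where $X_{\delta r}$ has Lipschitz constant $O(\delta)$, and it is therefore constant.
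\end{proof}

This theorem is the only input from Floer theory.

\section{Chain transitivity on the universal cover}\label{sect:chain}

In this section $N$ is closed. We prove Main theorem \ref{main:chain} and the following consequence. Consider the homeomorphisms of $\tN$ which commute with the deck transformations, with the complete metric
\[
\sup_z\dist(f(z),g(z))+\sup_z\dist(f^{-1}(z),g^{-1}(z)).
\]
Let $\mathcal G$ be the subset of lifted time-one maps of smooth Hamiltonians, and let $\overline{\mathcal G}$ be its closure.

\begin{cor}\label{cor:oxtoby}
Assume that $N$ satisfies {\rm(a)} or {\rm(b)}. For all $z,z'\in\tN$, the maps $f\in\mathcal G$ such that $f^n(z)=z'$ for some $n\ge1$ are dense in $\mathcal G$. A generic element of $\overline{\mathcal G}$ is topologically transitive on $\tN$.
\end{cor}

Taking for $z'$ a deck translate of $z$, we see that a $C^0$-small Hamiltonian perturbation creates a periodic orbit through any given point, in any given homotopy class.

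The proof of Main theorem \ref{main:chain} rests on three statements. In all of them $H$ is smooth, and we suppose that its lifted time-one map $f$ is \emph{not} chain transitive. The first is a uniform version of Conley's trapping regions \cite{Con78}.

\begin{lemma}\label{lemma:barrier}
There are $\varepsilon>0$ and a smooth function $u\colon\tN\to[0,1]$, with bounded differential and taking the values $0$ and $1$, such that
\begin{equation}\label{eq:barrier}
u(z)>0\quad\Longrightarrow\quad u=1\ \text{ on }B(f(z),\varepsilon).
\end{equation}
\end{lemma}

\begin{lemma}\label{lemma:time}
There are a non-empty open $f$-invariant set $\Omega\subseteq\tN$ and a smooth function $U\colon\Omega\to\R$ such that
\[
U\circ f=U+1.
\]
Moreover, for each $s>0$ the slab $\Omega_s=\{z\in\Omega:|U(z)|\le s\}$ is closed in $\tN$, and $dU$ is bounded on $\Omega_s$.
\end{lemma}

\begin{prop}\label{prop:superlinear}
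Assume that $N$ is symplectically aspherical, and let $U$ be as in Lemma \ref{lemma:time}. Put
\[
c(s)=\sup\big\{\sigma(G):\ G\ge0\text{ smooth, with compact support in }\{|U|<s\}\big\}.
\]
Then $c(s)/s\to\infty$ as $s\to\infty$.
\end{prop}

\begin{proof}[{\bf Proof of Main theorem \ref{main:chain}}]
If $H'$ is $C^1$-close to $H$, the two lifted time-one maps are uniformly close, by Gronwall's inequality. A uniform limit of chain transitive maps is chain transitive. So we may assume that $H$ is smooth. We suppose that $f$ is not chain transitive, and we reach a contradiction in each case.
\smallskip

\emph{Case} (a). Let $G\ge0$ have compact support in $\{|U|<s\}$, and let $n=\lceil2s\rceil$. Then $U>s$ on $f^n(\supp G)$, so this set is disjoint from $\supp G$. The map $f^n$ is the time-one map of the lift of $nH(z,nt)$. Multiply this lift by a compactly supported function $\tN\to[0,1]$ which equals $1$ near the compact set swept by $\supp G$ during the isotopy. We obtain a Hamiltonian $K$ whose time-one map agrees with $f^n$ on $\supp G$, with $\|K\|\le2n\max|H|$. By (S5),
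\[
c(s)\le2\lceil2s\rceil\max|H|\qquad\forall\,s>0.
\]
This contradicts Proposition \ref{prop:superlinear}.
\smallskip

\emph{Case} (b). Let $u$ be given by Lemma \ref{lemma:barrier}, and let $E$ be the non-empty open set $\{du\ne0\}$. By \eqref{eq:barrier} we have $u\circ f^{-1}\le u\le u\circ f$. On $E$ we have $0<u<1$, and hence $u\circ f=1$ and $u\circ f^{-1}=0$.

For $0<\delta\le1$ the function $\rho=e^{-\delta r}$ is integrable for the volume $\omega^d$, because $\tN$ has subexponential volume growth. Thus
\[
I:=\int_{\tN}\rho\,(u\circ f-u\circ f^{-1})\ \ge\ \int_E\rho\ >\ 0.
\]
Let $f_t$ be the lifted flow from time $0$ to time $t$, so that $f_{\pm1}=f^{\pm1}$, and let $\rho_t=\rho\circ f_t^{-1}$. The maps $f_t$ preserve the volume, $du(X_{H_t})=-dH_t(X_u)$, and $X_u$ has zero divergence. Therefore
\[
I=\int_{-1}^1\!\int_{\tN}\rho_t\,du(X_{H_t})\,dt=\int_{-1}^1\!\int_{\tN}H_t\,d\rho_t(X_u)\,dt.
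\]
The integration by parts is legitimate because $\tN$ is complete and both the field $\rho_tH_tX_u$ and its divergence are integrable.

For $|t|\le1$ the maps $f_t^{-1}$ have uniformly bounded displacement and differential. Hence $|d\rho_t|\le C\delta\rho$, with $C$ independent of $\delta$. The field $X_u$ is bounded and vanishes outside $E$, so $I\le C'\delta\int_E\rho$ with $C'$ independent of $\delta$. This is absurd for small $\delta$.
\smallskip

\emph{Case} (c). Let $u$ and $\varepsilon$ be given by Lemma \ref{lemma:barrier}. Since $H$ is bounded, the autonomous Hamiltonian $H+\delta r$ has compact sublevel sets in $\tN$ for every $\delta>0$. By Poincar\'e recurrence its time-one map $g$ has no wandering open set. For small $\delta$ we have $\dist(f(z),g(z))<\varepsilon$ for all $z$. Then \eqref{eq:barrier} shows that $u(z)>0$ implies $u(g^n(z))=1$ for all $n\ge1$. So the non-empty open set $\{0<u<1\}$ is wandering for $g$, a contradiction.
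\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:barrier}}]
There are $\varepsilon>0$ and $z_0$ such that the set $A$ of endpoints of $2\varepsilon$-chains starting at $z_0$ is different from $\tN$. This set is non-empty, and it contains every point at distance $<2\varepsilon$ from $f(A)$.

Smoothing the $1$-Lipschitz function $\dist(\cdot,f(A))$, we get a smooth $\psi$ with $|d\psi|\le2$ and $|\psi-\dist(\cdot,f(A))|<\varepsilon/4$. Let $u=\vartheta\circ\psi$, where $\vartheta\colon\R\to[0,1]$ is smooth, equals $1$ on $(-\infty,5\varepsilon/4]$ and vanishes on $[7\varepsilon/4,\infty)$. Then $u=0$ outside $A$, and $u=1$ at every point within distance $\varepsilon$ of $f(A)$. This gives \eqref{eq:barrier}.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:time}}]
Write $u_j=u\circ f^j$ for $j\in\Z$. By \eqref{eq:barrier},
\begin{equation}\label{eq:monotone}
u_j(z)>0\ \Longrightarrow\ u_i(z)=1\quad\forall\,i>j,\qquad\qquad u_j(z)<1\ \Longrightarrow\ u_i(z)=0\quad\forall\,i<j.
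\end{equation}
Let $\Omega$ be the set of points $z$ such that $u_j(z)=1$ and $u_{-j}(z)=0$ for all large $j$. It is $f$-invariant. On $\Omega$ we set
\[
U=\sum_{j<0}u_j-\sum_{j\ge0}(1-u_j).
\]
At each point the sums are finite, and $U\circ f-U=u_0+(1-u_0)=1$.

For $n\ge1$ consider the truncated sum
\[
U_n=\sum_{-n\le j<0}u_j-\sum_{0\le j<n}(1-u_j).
\]
It is a smooth function $\tN\to[-n,n]$ with bounded differential. If $|U_n(z)|<n$, then $u_{n-1}(z)>0$ and $u_{-n}(z)<1$. By \eqref{eq:monotone} this implies $z\in\Omega$ and $U(z)=U_n(z)$. If instead $z\in\Omega$ and $|U_n(z)|=n$, then \eqref{eq:monotone} gives $|U(z)|\ge n$. Hence
\[
\{z\in\Omega:|U(z)|<n\}=\{z\in\tN:|U_n(z)|<n\},
\]
and $U=U_n$ on this set. It follows that $\Omega$ is open and $U$ is smooth. It also follows that $\Omega_s=\{|U_n|\le s\}$ for $n>s$, so that $\Omega_s$ is closed and $dU$ is bounded on it.

Finally, $U_1(z)=-1$ if $u(z)=0$, and $U_1(f(z))=1$ if $u(z)=1$. Since $\tN$ is connected, $U_1$ vanishes somewhere, and $\Omega$ is not empty.
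\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:superlinear}}]
Let $L=\sup_{\Omega_1}|dU|$. For $T>0$ put $b(T)=a\big(T(L+1)\big)$, with $a$ as in \eqref{eq:area}. We shall prove the implication
\begin{equation}\label{eq:amplify}
c(s_0)>b(T)\ \text{ for some }s_0\quad\Longrightarrow\quad\liminf_{s\to\infty}\frac{c(s)}s\ge T.
\end{equation}
The proposition follows by applying it twice. We have $c(1)>0$ by (S2), and $b(T)\to0$ as $T\to0$. So \eqref{eq:amplify} applies to some small $T>0$, and shows that $c$ is unbounded. Its hypothesis then holds for every $T$.

To prove \eqref{eq:amplify}, choose $G_0\ge0$ with compact support in $\{|U|<s_0\}$, and $\eta>0$, such that
\[
\sigma(G_0)>b(T)+\eta.
\]
We shall raise above $G_0$ a tent of slope at most $T$ in the variable $U$, and show that $\sigma$ rises with it.
\smallskip

\emph{Step 1: the tent.} Let $g(y)=\sqrt{1+y^2}$, so that $g(y)>|y|$ and $|g'|\le1$. Put
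\[
\lambda_0=\max G_0+Tg(s_0)+1+\eta.
\]
Fix any $s>\lambda_0/T$ and put $\lambda_1=Ts$. Then choose $\delta>0$, depending on $s$, so small that
\begin{gather}
\delta r\le1\quad\text{on }\supp G_0,\label{eq:d1}\\
\delta\,\sup|dr|\cdot\sup_{\Omega_s}|dU|\le\tfrac12,\label{eq:d2}\\
\delta\,\sup|dr|\cdot\sup\|Df^{j}\|\le T\quad\text{for all integers }|j|\le s+1.\label{eq:d3}
\end{gather}
Let $\chi\colon\R\to\R$ be smooth, with $0\le\chi'\le1$, $\chi(y)=0$ for $y\le0$, and $\chi(y)=y-\eta$ for $y\ge2\eta$. Note that $\chi(y)\ge y-\eta$ for all $y$. On $\Omega$ define
\[
P=-T\,g(U)-\delta r,\qquad G_\lambda=\chi(P+\lambda),\qquad\lambda_0\le\lambda\le\lambda_1.
\]
The set $\{P+\lambda\ge0\}$ is contained in $\Omega_{\sqrt{s^2-1}}\cap\{r\le Ts/\delta\}$. The latter is a compact subset of $\{|U|<s\}$, because slabs are closed and $r$ is proper. So $G_\lambda$, extended by zero, is smooth on $\tN$ and is admissible in the definition of $c(s)$. By \eqref{eq:d1} and the choice of $\lambda_0$ we have $G_\lambda\ge G_0$. Thus (S3) gives
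\begin{equation}\label{eq:high}
\sigma(G_\lambda)>b(T)+\eta\qquad\forall\,\lambda\in[\lambda_0,\lambda_1].
\end{equation}

\emph{Step 2: orbits at the foot of the tent have small action.} Let $\gamma$ be a $1$-periodic orbit of $G_\lambda$. If it lies outside $\{P+\lambda>0\}$, it is constant and its action is $0$. Otherwise it lies in $\Omega_s$, the function $P$ is constant along it, and
\[
\dot\gamma=\theta X_P=-\theta\,Tg'(U)\,X_U-\theta\,\delta X_r,\qquad\theta=\chi'(P+\lambda)\in[0,1].
\]
Since $dU(X_U)=0$, inequality \eqref{eq:d2} shows that $U$ varies by at most $1/2$ along $\gamma$. Hence there is an integer $j$, with $|j|\le s+1$, such that $|U-j|\le1$ along $\gamma$.

The loop $f^{-j}\circ\gamma$ then lies in $\Omega_1$. The map $f$ is symplectic and $U\circ f=U+1$, so $f$ preserves the field $X_U$. Together with \eqref{eq:d3}, this shows that $f^{-j}\circ\gamma$ has speed at most $TL+T$. It has the same area as $\gamma$. By \eqref{eq:area},
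\[
|\area(\gamma)|\le b(T).
\]
This bound does not depend on $s$. If $P+\lambda<2\eta$ on $\gamma$, then $G_\lambda\le\eta$ on $\gamma$, and we conclude that $\mathcal A_{G_\lambda}(\gamma)\le b(T)+\eta$.
\smallskip

\emph{Step 3: the selector rises with the tent.} By (S1), \eqref{eq:high} and Step 2, the number $\sigma(G_\lambda)$ is the action of a $1$-periodic orbit $\gamma$ on which $P+\lambda\ge2\eta$. Along this orbit
\[
X_{G_\lambda}=X_P=X_{G_{\lambda_1}},\qquad G_{\lambda_1}=G_\lambda+\lambda_1-\lambda.
\]
So $\gamma$ is also a $1$-periodic orbit of $G_{\lambda_1}$, and
\[
\sigma(G_\lambda)+\lambda_1-\lambda\in\Spec(G_{\lambda_1})\qquad\forall\,\lambda\in[\lambda_0,\lambda_1].
\]
The left-hand side is continuous in $\lambda$ by (S4), and $\Spec(G_{\lambda_1})$ is nowhere dense. Hence the left-hand side is constant, and
\[
c(s)\ge\sigma(G_{\lambda_1})=\sigma(G_{\lambda_0})+\lambda_1-\lambda_0\ge Ts-\lambda_0.
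\]
Since $\lambda_0$ does not depend on $s$, this proves \eqref{eq:amplify}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:oxtoby}}]
Let $f\in\mathcal G$ and $\varepsilon>0$. By Main theorem \ref{main:chain} there is an $\varepsilon$-chain $z=z_0,\dots,z_n=z'$. After a small perturbation, the projections to $N$ of $z_1,\dots,z_{n-1}$ are distinct from each other and from those of $z$ and $z'$. For $1\le i\le n$, join $f(z_{i-1})$ to $z_i$ by a smooth path $[0,1]\to\tN$ of speed $<\varepsilon$, and let $q_i$ be its projection. The points $q_1(t),\dots,q_n(t)$ are distinct for $t=0$ and $t=1$. Since $\dim N\ge2$, we can arrange by general position that they are distinct for every $t$.

In normal coordinates at $q_i(t)$, take the linear function whose Hamiltonian field at the origin is $\dot q_i(t)$. Multiply it by a standard cut-off function of small radius, independent of $t$. The differential of the product is bounded by $C\varepsilon$, where $C$ depends neither on the radius nor on the chain. For a small radius these $n$ functions have disjoint supports. Their sum is then a Hamiltonian whose lifted time-one map $\psi$ moves points by at most $C\varepsilon$ and sends $f(z_{i-1})$ to $z_i$. The map $\psi\circ f$ belongs to $\mathcal G$, it tends to $f$ as $\varepsilon\to0$, and $(\psi\circ f)^n(z)=z'$.

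It follows that, for non-empty open sets $B,B'\subseteq\tN$, the open set
\[
\{f\in\overline{\mathcal G}:f^n(B)\cap B'\ne\emptyset\text{ for some }n\ge1\}
\]
is dense in $\overline{\mathcal G}$. We conclude by letting $B,B'$ range over a countable basis.
\end{proof}

\begin{rem}\label{rem:geodesic}
Main theorems \ref{main:chain} and \ref{main:aut} have no analogue for volume-preserving fields of zero flux. Let $M$ be the unit tangent bundle of a closed hyperbolic surface, and let $Y$ be the geodesic field. It is the Reeb field of a contact form $\nu$. So it preserves the volume $\nu\wedge d\nu$, and its flux vanishes because $\iota_Y(\nu\wedge d\nu)=d\nu$ is exact.

Let $h$ be a Busemann function of the hyperbolic plane, and put $y(x,v)=d_xh(v)$ for unit vectors $v$. This defines a function with bounded differential on the universal cover of $M$, and $dy(Y)=1-y^2$. For small $\varepsilon$, no $\varepsilon$-chain of the lifted time-one map can leave $\{y>0\}$. The same set is forward invariant under the lift of every field $C^0$-close to $Y$.
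\end{rem}

\section{The autonomous case}\label{sect:aut}

Main theorems \ref{main:aut} and \ref{main:open} follow from an explicit criterion.

\begin{theo}\label{theo:aut}
Let $H_1,H_2$ be autonomous Hamiltonians on $N$ whose fields satisfy the rank condition.
\begin{itemize}
\item[(i)] If $N$ is closed, then $\widetilde\Oo^+_{H_1,H_2}(z)=\tN$ for every $z\in\tN$.
\item[(ii)] If $N$ is arbitrary and one of $H_1,H_2$ is proper, then $\Oo^+_{H_1,H_2}(z)=N$ for every $z\in N$.
\end{itemize}
\end{theo}

In (ii) the flow of the other Hamiltonian need not be recurrent, or even complete. We shall use two auxiliary results. The first turns chains into trajectories, and the second shows that the rank condition is generic.

\begin{prop}\label{prop:steer}
Let $Y_1,Y_2$ satisfy the rank condition on a closed manifold $M$, and let $\tM\to M$ be a Galois covering, with a lifted metric. There are $\kappa\in(0,1)$ and $\varepsilon>0$ such that the lifted flow $\phi^t$ of $(1-\kappa)Y_1+\kappa Y_2$ satisfies
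\[
B(\phi^1(x),\varepsilon)\subseteq\cl\widetilde\Oo^+(x)\qquad\forall\,x\in\tM.
\]
\end{prop}

\begin{lemma}\label{lemma:codim}
Let $H_1\in C^\infty(N)$ satisfy Assumption \ref{ass:H1}, and let $m=4d-2$. Let $W\subseteq J^{4d-1}(N,\R)$ be the set of jets $j^{4d-1}_zH_2$ for which the vectors \eqref{eq:rank}, with $Y_i=X_{H_i}$, do not span $T_zN$. Then $W$ is contained in a countable union of smooth submanifolds of codimension $\ge2d+1$.
\end{lemma}

\begin{proof}[{\bf Proof of Theorem \ref{theo:aut}}]
(i) Apply Proposition \ref{prop:steer} to $\tN\to N$. The map $\phi^1$ is the lifted time-one map of $(1-\kappa)H_1+\kappa H_2$, so it is chain transitive by case (c) of Main theorem \ref{main:chain}. By Remark \ref{rem:facts}(i) and induction, every $\varepsilon$-chain starting at $z$ stays in $\cl\widetilde\Oo^+(z)$. Hence all reachable sets are dense in $\tN$, and Remark \ref{rem:facts}(iii) applies.

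(ii) We use the rank condition only through Theorem \ref{theo:chow} and Remark \ref{rem:facts}(iii), whose conclusions are symmetric in the two fields. So we may suppose that $H_1$ is proper. Write $X_i=X_{H_i}$, fix $z$, and let $C=\cl\Oo^+(z)$. By Theorem \ref{theo:chow} and Remark \ref{rem:facts}(i), the set $C$ is the closure of its interior.

Fix $E>0$. Let $\kappa\ge0$ be so small that $\kappa|H_2|<1/2$ on the compact set $\{|H_1|\le E+1\}$. The flow $\phi^t$ of $X_1+\kappa X_2$ preserves $H_1+\kappa H_2$, so its orbits through $\{|H_1|<E\}$ never reach $\{|H_1|=E+1\}$. Their union $V$ is an invariant open set of finite volume, on which $\phi^t$ is complete.

For $t>0$ we have $\phi^t(C\cap V)\subseteq C\cap V$, by Remark \ref{rem:facts}(ii). The set $\phi^t(C\cap V)$ is closed in $V$ and has the same volume as $C\cap V$. It therefore contains $V\cap\interior C$, and hence all of $C\cap V$. Thus $C\cap V$ is also backward invariant under $\phi^t$.

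Consequently, inside the open set $\{|H_1|<E\}$, the set $C$ is forward invariant under the local flows of $X_1$ and of $-(X_1+\kappa X_2)$. Taking $\kappa=0$ gives invariance under $-X_1$. Taking $\kappa>0$ and adding the two fields gives invariance under $-X_2$. Since $E$ is arbitrary, $C$ contains the orbit of $z$, which is $N$. We conclude by Remark \ref{rem:facts}(iii).
\end{proof}

\begin{proof}[{\bf Proof of Main theorems \ref{main:aut} and \ref{main:open}}]
Let $\mathcal R$ be the set of $H_2\in C^k(N)$ for which the rank condition of order $4d-2$ holds. By Lemma \ref{lemma:codim} and Theorem \ref{theo:thom}, its complement is rectifiable of codimension $\ge1$. With Theorem \ref{theo:aut}, this proves Main theorem \ref{main:aut} and the second assertion of Main theorem \ref{main:open}.

For the first assertion, we observe that the proper functions in $\mathcal R$ are dense in $C^k(N)$. Indeed, every function can be approximated on a given compact set by a smooth proper function. By the classical Thom Theorem in the Whitney topology, the jet of the latter avoids $W$ after an arbitrarily small perturbation, and such a perturbation preserves properness.

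For non-empty open sets $B,B'\subseteq N$, let $\mathcal U(B,B')$ be the set of $H_2$ for which the reachable set of some point of $B$ meets $B'$. It is open, and it is dense by Theorem \ref{theo:aut}(ii). Intersect $\mathcal R$ with the sets $\mathcal U(B,B')$, for $B,B'$ in a countable basis. The result is residual, and all its elements have full reachable sets by Remark \ref{rem:facts}(iii).
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:steer}}]
Put $Y=(1-\kappa)Y_1+\kappa Y_2$. Since $M$ is compact, we can fix $\kappa\in(0,1/2)$ so small that
\begin{equation}\label{eq:rankY}
Y_1,\quad Y_2,\quad\ad_YY_2,\quad\dots,\quad\ad_Y^mY_2
\end{equation}
still span every tangent space. We now work on $\tM$. For a step function $w=(w_1,w_2)\colon[0,1]\to\R^2$, let $\mathcal E(x,w)$ be the value at time $1$ of the solution of
\[
\dot\xi=Y(\xi)+w_1(t)Y_1(\xi)+w_2(t)Y_2(\xi),\qquad\xi(0)=x.
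\]
If $|w_1|,|w_2|<\kappa$, the right-hand side is a positive combination of $Y_1$ and $Y_2$. In that case $\mathcal E(x,w)\in\cl\widetilde\Oo^+(x)$, by Remark \ref{rem:facts}(i) and (ii).

We have $\mathcal E(x,0)=\phi^1(x)$, and the derivative at $w=0$ in the direction $w$ is
\[
D\phi^1(x)\int_0^1\sum_{i=1,2}w_i(t)\,\big((\phi^t)^*Y_i\big)(x)\,dt.
\]
Suppose that a covector at $x$ annihilates this integral for all step functions $w$. Then it annihilates $((\phi^t)^*Y_i)(x)$ for $i=1,2$ and all $t\in[0,1]$. Differentiating at $t=0$, we see that it annihilates the vectors \eqref{eq:rankY}, so it is zero.

Hence, for each $x_0$, there is a finite-dimensional space of step functions on which $\mathcal E(x_0,\cdot)$ is a submersion at $0$. By the implicit function theorem there are a neighborhood of $x_0$ and $\varepsilon>0$ such that, for $x$ in this neighborhood, each point of $B(\phi^1(x),\varepsilon)$ has the form $\mathcal E(x,w)$ with $|w_1|,|w_2|<\kappa$. Finitely many such neighborhoods and their deck translates cover $\tM$. This gives a uniform $\varepsilon$.
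\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:codim}}]
Over the regular points of $H_1$ this is the count made in \cite[Section 3]{Man13}, which we recall. Near such a point there are Darboux coordinates $(x,p)$ with $H_1=p_1$. The vectors \eqref{eq:rank} span if and only if the covectors $d(\partial_{x_1}^jH_2)$, $0\le j\le m$, span the quotient of $T_z^*N$ by $dp_1$. Their components form an $(m+1)\times(2d-1)$ matrix whose entries are distinct jet coordinates. The matrices of this size with rank $<2d-1$ form a finite union of submanifolds of codimension at least
\[
(m+1)-(2d-1)+1=2d+1.
\]

Let now $z$ be one of the countably many critical points of $H_1$, and let $A$ be the linearization of $X_{H_1}$ at $z$. Since $X_{H_1}(z)=0$,
\[
\ad^j_{X_{H_1}}X_{H_2}(z)=\pm A^jX_{H_2}(z).
\]
As $m\ge2d-1$, these vectors span $T_zN$ unless $X_{H_2}(z)$ belongs to a proper $A$-invariant subspace. By Assumption \ref{ass:H1} there are finitely many such subspaces. The jets with source $z$ and with $X_{H_2}(z)$ in one of them form a submanifold of codimension $\ge2d+1$.
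\end{proof}

\section{The non-autonomous case}\label{sect:per}

In this section $H_1,H_2$ are defined on $M=N\times\T$, and $Y_i=(X_{H_i},1)$. The criterion and the codimension estimate take the following form.

\begin{theo}\label{theo:per}
Let $N$ be closed and satisfy {\rm(a)} or {\rm(b)}. If $Y_1,Y_2$ satisfy the rank condition, then $\widetilde\Oo^+_{H_1,H_2}(z,t)=\tN\times\T$ for every $(z,t)\in\tN\times\T$.
\end{theo}

\begin{lemma}\label{lemma:codim2}
Let $H_1\in C^\infty(M)$ and $m=4d$. Let $W\subseteq J^{4d+1}(M,\R)$ be the set of jets of $H_2$ for which the vectors \eqref{eq:rank} do not span the tangent space at the source. Then $W$ is contained in a countable union of smooth submanifolds of codimension $\ge2d+2=\dim M+1$.
\end{lemma}

\begin{proof}[{\bf Proof of Main theorem \ref{main:per}}]
By Lemma \ref{lemma:codim2} and Theorem \ref{theo:thom}, the rank condition of order $4d$ holds for all $H_2\in C^k(M)$ outside a rectifiable set of codimension $\ge1$. Theorem \ref{theo:per} applies to these $H_2$.
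\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{theo:per}}]
Apply Proposition \ref{prop:steer} to the covering $\tN\times\T\to N\times\T$. We have $\phi^1(z,0)=(f(z),0)$, where $f$ is the lifted time-one map of $(1-\kappa)H_1+\kappa H_2$. This map is chain transitive, by case (a) or (b) of Main theorem \ref{main:chain}. As in the proof of Theorem \ref{theo:aut}(i), it follows that
\[
\tN\times\{0\}\subseteq\cl\widetilde\Oo^+(z,0)\qquad\forall\,z\in\tN.
\]
Every orbit of $Y_1$ meets $\tN\times\{0\}$ both in the future and in the past. By Remark \ref{rem:facts}(i), all reachable sets are therefore dense in $\tN\times\T$. We conclude by Remark \ref{rem:facts}(iii).
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:codim2}}]
Fix $t_0$. For $t$ near $t_0$ let $\Psi(z,t)=(\psi_t(z),t)$, where $\psi_t$ is the flow of $H_1$ from time $t_0$ to time $t$, and put $K=(H_2-H_1)\circ\Psi$. The correspondence between the jets of $H_2$ and those of $K$ is a smooth diffeomorphism. Since each $\psi_t$ is symplectic,
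\[
\Psi^*Y_1=(0,1),\qquad\Psi^*Y_2=(X_K,1),\qquad\Psi^*\ad^j_{Y_1}Y_2=(X_{\partial_t^jK},0)\quad(j\ge1).
\]
So the vectors \eqref{eq:rank} span if and only if the covectors $d_z(\partial_t^jK)$, $0\le j\le m$, span $T_z^*N$. In local coordinates their components form an $(m+1)\times2d$ matrix whose entries are distinct coordinates of the $(m+1)$-jet of $K$. The matrices of this size with rank $<2d$ form a finite union of submanifolds of codimension at least $(m+1)-2d+1=2d+2$.
\end{proof}

\begin{rem}
In Theorems \ref{theo:aut}(i) and \ref{theo:per} there is a constant $C$ such that any two points $x,y$ of the cover are joined by a trajectory whose duration and number of switches are at most $C(1+\dist(x,y))$.

To see this, fix $x_0$. Let $K_n$ be the compact set of points reached from $x_0$ with at most $n$ arcs, each of duration in $[1/n,n]$. These sets exhaust the cover, so some $K_n$ has an interior point $x_1$, by Baire's Theorem. A composition of forward flows which sends $x_1$ to $y$ maps $K_n$ onto a neighborhood of $y$. Hence all points of a given compact set are reached from $x_0$ with bounded duration and a bounded number of switches. The same holds with time reversed. Using the deck transformations we get a uniform bound for all pairs of points at distance $\le1$, and the claim follows by concatenation.
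\end{rem}

\end{document}
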